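# Marshall's lemma and the price of validity for estimators of the multivariate Pickands dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract:** In dimension two, truncation followed by convexification turns any estimate into a valid Pickands dependence function and never increases its uniform error. We ask whether some other correction does the same in dimension $d\ge 3$. We show that the smallest factor by which a correction can be guaranteed to multiply the uniform error is exactly two, and that no correction preserves order. The factor two is also the asymptotic ratio of two minimax risks. Suppose that independent observations have a positive quadrant dependent copula within distance $\rho_n$ of an extreme-value copula, in a uniform version of the distance of Berghaus, Bücher and Dette, where $\rho_n\to0$ and $\sqrt n\rho_n\to\infty$. Under an integrability condition on the weight function, their minimum distance estimator is asymptotically minimax for uniform loss, with risk $\rho_n$. The minimax risk of valid estimators is asymptotically $\rho_n$ if $d=2$ and $2\rho_n$ if $d\ge3$, both globally and locally at every Pickands dependence function. The same dichotomy holds for estimating the copula in the Kolmogorov distance.

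**Keywords:** Extreme-value copula, Pickands dependence function, minimum distance estimation, Marshall's lemma, shape constraints, minimax risk

**AMS 2000 subject classifications:** 62G05, 62G32, 62G35

## 1. Introduction

Let $\boldsymbol X=(X_1,\dots,X_d)$ be a random vector with continuous margins and copula $C$. Write $|x|=x_1+\dots+x_d$ for $x\in[0,\infty)^d$ and $\Delta=\{t\in[0,1]^d:|t|=1\}$. We extend functions on $\Delta$ to $[0,\infty)^d$ by $f(x)=|x|f(x/|x|)$, and operations on vectors are componentwise. The limiting copulas of componentwise maxima, called extreme-value copulas, are those of the form

$$C_A(u)=\exp\{-A(-\log u)\},\qquad A(x)=\int_\Delta\max_j w_jx_j\,H(dw),\tag{1.1}$$

where $H$ is a finite measure with $\int w_j\,H(dw)=1$ for all $j$ (see [Pickands, 1981]). The functions $A$ in (1.1) are the Pickands dependence functions. They form a convex set $\mathscr P_d$, which is compact for the supremum norm $\|\cdot\|$ on $\Delta$. Each of them is convex and satisfies

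$$\max_j t_j\le A(t)\le 1,\qquad t\in\Delta.\tag{1.2}$$

These two properties characterize $\mathscr P_2$, but not $\mathscr P_d$ for $d\ge3$ (see [Beirlant et al., 2004]).

Rank-based estimators of $A$ were studied in [Genest and Segers, 2009] and [Bücher et al., 2011] for $d=2$, and in [Gudendorf and Segers, 2012] and [Berghaus et al., 2013] for general $d$. They are not *valid*, that is, they need not take values in $\mathscr P_d$. The classical remedy, going back to [Deheuvels, 1991], is to truncate at the bounds (1.2) and take the greatest convex minorant. By the argument of [Marshall, 1970], this never increases the uniform error. Berghaus, Bücher and Dette [Berghaus et al., 2013, Section 3] propose this step for their minimum distance estimator and observe that for $d\ge3$ its outcome may still be invalid. The least-squares projection of [Fils-Villetard et al., 2008] and [Gudendorf and Segers, 2012] is valid in every dimension, but its guarantee concerns the $L^2$-error.

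This raises the question whether validity and Marshall's inequality can be had together when $d\ge3$. Passing to a nearest element of $\mathscr P_d$ at most doubles the uniform error, by the triangle inequality. We prove that no procedure has a better guarantee, and that the obstruction is present near every element of $\mathscr P_d$ and at every small scale. We then show that it affects all valid estimators, however they are constructed. When the extreme-value model holds only approximately and the model error dominates the sampling error, the uncorrected minimum distance estimator is asymptotically minimax. Requiring validity costs nothing in dimension two and doubles the minimax risk in every higher dimension.

To our knowledge, no lower bound of this kind was known for $\mathscr P_d$. The closest work is the following. Chen et al. [Chen et al., 2021] construct order-preserving, distance-reducing corrections for range constraints, monotonicity, convexity and quasi-convexity. We show that neither property is available for $\mathscr P_d$, $d\ge3$, with the uniform distance. A Marshall inequality with factor two for one particular estimator of a convex density is proved in [Dümbgen et al., 2007]. The bias of minimum distance functionals over neighbourhoods of a model is studied in [Donoho and Liu, 1988], and a gap between proper and improper density estimators for finite classes is established in [Bousquet et al., 2019]. Behind our construction is the classical fact that a set in a hyperplane of $\ell^\infty$ can have a radius close to its diameter if the centre must lie in the hyperplane (compare [Bohnenblust, 1938]). Our task is to produce this geometry inside $\mathscr P_d$ and to realize it by copulas.

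Section 2 treats corrections of a given estimate, and Section 3 contains the minimax results. The longer proofs are collected in Section 4.

## 2. Correcting an estimate of the Pickands dependence function

A *correction* is any map $R:\ell^\infty(\Delta)\to\mathscr P_d$ with $R(A)=A$ for all $A\in\mathscr P_d$. No continuity or computability is required. Let $\mu_d$ be the infimum of all $\mu$ for which some correction satisfies

$$\|R(f)-A\|\le\mu\,\|f-A\|\qquad\text{for all } f\in\ell^\infty(\Delta),\ A\in\mathscr P_d.\tag{2.1}$$

Clearly $\mu_d\ge1$. Denote by $\Gamma f$ the greatest convex minorant of $(f\wedge1)\vee\max_jt_j$, and by $R_0(f)$ an element of $\mathscr P_d$ nearest to $f$. The following facts are standard.

**Lemma 2.1.** *The map $\Gamma$ preserves order. For $A\in\mathscr P_d$ we have*

$$\|\Gamma f-A\|\le\|f-A\|,\qquad \|R_0(f)-A\|\le2\|f-A\|,$$

*and $\|\log(\Gamma f/A)\|\le\|\log(f/A)\|$ if $f>0$. In particular, $\mu_2=1$ and $\mu_d\le2$.*

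*Proof.* Both steps of $\Gamma$ preserve order, and truncation moves $f(t)$ towards $A(t)$. If a function lies between $A-c$ and $A+c$, so does its greatest convex minorant, because $A-c$ is convex. The same applies to the bounds $e^{-c}A$ and $e^cA$. For $d=2$ the map $\Gamma$ is a correction. Finally, $\|R_0(f)-f\|\le\|A-f\|$. □

A small example shows that $\mu_3>1$.

**Example 2.2.** Let $d=3$. For a set $E$ of pairs from $\{1,2,3\}$ put

$$A_E(t)=1-\tfrac12\sum_{\{j,k\}\in E}\min(t_j,t_k).$$

This is a nonnegative combination of the functions $t_j$ and $\max(t_j,t_k)$, and it belongs to $\mathscr P_3$. The four functions $A_E$ with at least two pairs in $E$ have mutual distances at most $1/4$. Their pointwise midrange is therefore within $1/8$ of each.

Since $\sum_jw_j-\sum_{j<k}\max(w_j,w_k)+\max_jw_j=\min_jw_j\ge0$, every $P\in\mathscr P_3$ satisfies

$$3+3P(\tfrac13,\tfrac13,\tfrac13)\ge2\big\{P(\tfrac12,\tfrac12,0)+P(\tfrac12,0,\tfrac12)+P(0,\tfrac12,\tfrac12)\big\}.$$

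If $P$ is within $r$ of all four functions, then $3+3(\frac12+r)\ge6(1-r)$, so $r\ge1/6$. Hence $\mu_3\ge4/3$.

Our first main result determines the constant.

**Theorem 2.3.** *For every $d\ge3$ we have $\mu_d=2$. More precisely, for every $\eta>0$ there are $K,\rho_0>0$, depending only on $d$ and $\eta$, with the following property. For every $A_0\in\mathscr P_d$ and $\rho\in(0,\rho_0]$ there is a convex function $f$, satisfying (1.2) and $\|f-A_0\|\le K\rho$, such that*

$$\inf_{P\in\mathscr P_d}\ \sup\big\{\|P-A\|:\ A\in\mathscr P_d,\ \|f-A\|\le\rho\big\}\ge(2-\eta)\rho.$$

Order preservation, the other useful property of $\Gamma$, is lost as well.

**Theorem 2.4.** *If $d\ge3$, no correction $R$ satisfies $R(f)\le R(g)$ whenever $f\le g$.*

**Remark 2.5.**

a) The function $f$ in Theorem 2.3 is left unchanged by $\Gamma$, so the loss arises in the step from convexity to validity. Theorem 2.4 also holds for corrections defined only on convex functions satisfying (1.2), as one sees by composing with $\Gamma$.

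b) Read $f\pm\rho$ as a confidence band. Any band of constant width that has a valid centre and contains the same Pickands dependence functions must then be almost twice as wide.

## 3. Minimax risk near an extreme-value copula

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent copies of $\boldsymbol X$. Let $C_n$ be the empirical copula, based on ranks divided by $n+1$, and put $\tilde C_n=C_n\vee n^{-\gamma}$ for some $\gamma>1/2$. We denote the independence copula by $\Pi$. Fix a weight function $h\ge0$ on $(0,1)$, put $h^*(y)=h(y)\log^2y$, and assume

$$0<B_h=\int_0^1h^*(y)\,dy<\infty,\qquad\int_0^1\frac{h^*(y)}{y^{\lambda}|\log y|}\,dy<\infty\quad\text{for some }\lambda>1.\tag{3.1}$$

This covers $h(y)=-y^k/\log y$ with $k>0$. The minimum distance estimator of [Berghaus et al., 2013] is

$$\hat A_{n,h}(t)=B_h^{-1}\int_0^1\frac{\log\tilde C_n(y^{t})}{\log y}\,h^*(y)\,dy,\qquad y^t=(y^{t_1},\dots,y^{t_d}).\tag{3.2}$$

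In applications such as block maxima, $C$ is usually only close to an extreme-value copula. We measure the discrepancy by

$$\delta_h(C,A)=\sup_{t\in\Delta}\Big\{B_h^{-1}\int_0^1\big(\log C(y^t)-A(t)\log y\big)^2h(y)\,dy\Big\}^{1/2}.$$

Up to normalization, this is the distance from which (3.2) is derived, with the integral over $t$ replaced by a supremum. Let

$$\rho_n\to0,\qquad\sqrt n\,\rho_n\to\infty.\tag{3.3}$$

For $A_0\in\mathscr P_d$ and $K\in(0,\infty]$ define the minimax risk

$$\mathscr R_n(A_0,K)=\inf_{\hat A}\ \sup\Big\{\mathbb E_C\|\hat A-A\|:\ A\in\mathscr P_d,\ \|A-A_0\|\le K\rho_n,\ C\ge\Pi,\ \delta_h(C,A)\le\rho_n\Big\},$$

where the infimum is over all estimators. The value $K=\infty$ gives the global risk. Let $\mathscr R_n^{\rm val}(A_0,K)$ be the same quantity with the infimum restricted to valid estimators.

**Theorem 3.1.** *Assume (3.1) and (3.3), and let $d\ge2$. For every $A_0\in\mathscr P_d$,*

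$$\lim_{n\to\infty}\frac{\mathscr R_n(A_0,K)}{\rho_n}=1\qquad\text{for all }K\in[6,\infty],\tag{3.4}$$

*whereas*

$$\lim_{K\to\infty}\liminf_{n\to\infty}\frac{\mathscr R^{\rm val}_n(A_0,K)}{\rho_n}=\lim_{n\to\infty}\frac{\mathscr R^{\rm val}_n(A_0,\infty)}{\rho_n}=\begin{cases}1,&d=2,\\ 2,&d\ge3.\end{cases}\tag{3.5}$$

*The limit (3.4) is attained by $\hat A_{n,h}$. The limit (3.5) is attained by $\Gamma\hat A_{n,h}$ if $d=2$ and by $R_0(\hat A_{n,h})$ if $d\ge3$.*

The dichotomy is not an effect of the particular distance $\delta_h$. In the next result, $\|\cdot\|$ applied to copulas is the supremum norm on $[0,1]^d$.

**Theorem 3.2.** *Assume (3.3), and let $d\ge2$. Redefine the risk as*

$$\mathscr R_n(A_0,K)=\inf_{\hat C}\ \sup\Big\{\mathbb E_C\|\hat C-C_A\|:\ A\in\mathscr P_d,\ \|A-A_0\|\le K\rho_n,\ \|C-C_A\|\le\rho_n\Big\},$$

*where $C$ ranges over copulas, and call $\hat C$ valid if it is always an extreme-value copula. Then (3.4) and (3.5) hold for every $A_0\in\mathscr P_d$.*

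**Remark 3.3.**

a) Nothing is assumed about $A_0$. In particular, the theorems apply at the logistic and asymmetric logistic models used in the simulations of [Berghaus et al., 2013].

b) The lower bounds hold for randomized estimators and for known margins. The estimators attaining them use only ranks, and do not use $\rho_n$, $A_0$ or $K$.

c) The lower bounds need only $\rho_n\to0$, and the risk of $\hat A_{n,h}$ in Theorem 3.1 is at most $\rho_n+O(n^{-1/2})$. For $d\ge3$ and $\rho_n=cn^{-1/2}$, the ratio of the two risks in that theorem therefore exceeds $2-\eta$ once $c$, $K$ and $n$ are large. We make no claim about the exactly specified model $\rho_n=0$.

## 4. Proofs

### 4.1. Proof of Theorem 2.3

Let $d\ge3$. We first express validity through difference inequalities on a lattice. We then find a suitable family of lattice functions, and finally place a copy of this family near $A_0$.

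Let $\mathscr K$ be the cone of functions $\int\max_jw_jx_j\,H(dw)$ with an arbitrary finite measure $H$. Thus $\mathscr P_d$ consists of the elements of $\mathscr K$ that equal $1$ at the unit vectors $e_j$. For $b\in(0,\infty)^d$ put $\tau_b(x)=\max_jx_j/b_j$, an element of $\mathscr K$. Write $\operatorname{osc}(k)=\max_jk_j-\min_jk_j$, and let $d_H(x,y)=\operatorname{osc}(\log x-\log y)$ be Hilbert's projective distance. For $b,z$ in the relative interior $\Delta^\circ$ of $\Delta$,

$$d_H(b,z)\le r\quad\Longrightarrow\quad e^{-r}z\le b\le e^rz.\tag{4.1}$$

For $q>1$ define

$$\nabla_xf=\sum_{J\subset\{1,\dots,d\}}(-1)^{\#J+1}f(q^{1_J}x),$$

where $1_J$ is the indicator vector of $J$. This functional annihilates every function that omits one of the variables. From $\max_jy_j=\int_0^\infty(1-\prod_j\mathbb I\{y_j\le s\})\,ds$ we obtain, for $f(x)=\max_jw_jx_j$,

$$\nabla_xf=\int_0^\infty\prod_j\mathbb I\{w_jx_j\le s<qw_jx_j\}\,ds=\big(q\min_jw_jx_j-\max_jw_jx_j\big)_+.\tag{4.2}$$

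Hence $\nabla_x\ge0$ on $\mathscr K$, which is part of the well-known complete alternation of these functions (see [Ressel, 2013]). Moreover, $\nabla_b\tau_b=q-1$, and $\nabla_x\tau_b=0$ if $d_H(x,b)\ge\log q$ or if some $x_j=0$.

Fix $z\in\Delta^\circ$ and let $\Lambda=\mathbb Z^d/\mathbb Z(1,\dots,1)$. For $k\in\Lambda$ put

$$t_k=\frac{zq^k}{|zq^k|},\qquad\phi_k(x)=\frac{\nabla_x\tau_{t_k}}{q-1}.$$

Then $d_H(t_k,t_l)=\operatorname{osc}(k-l)\log q$. For $g:\Lambda\to\mathbb R$ define

$$Dg(k)=\sum_J(-1)^{\#J+1}g(k+1_J),$$

and for finitely supported $g$ let $Tg=\sum_kg(k)\phi_k$. The operator $T$ is a multiplicative version of linear interpolation on the triangulation of [Freudenthal, 1942].

**Lemma 4.1.**

*a) The operator $T$ preserves order, $Tg(t_k)=g(k)$ and $\|Tg\|=\|g\|$. The function $Tg$ vanishes on the boundary of $\Delta$.*

*b) We have $Tg=(q-1)^{-1}\sum_k(\nabla_{t_k}Tg)\,\tau_{t_k}$.*

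*c) If $f$ is a function on $\Delta$ and $g(k)=f(t_k)$, then*

$$|\nabla_{t_k}f-Dg(k)|\le2^d(q-1)\max_J|g(k+1_J)|.$$

*Proof.* a) By (4.2), $\phi_k\ge0$, $\phi_k(t_l)=\mathbb I\{k=l\}$, and $\phi_k$ vanishes on the boundary. It remains to show that $\sum_k\phi_k=1$ on $\Delta^\circ$. Represent $k$ with $k_1=0$, and let $t_{k,j}$ denote the coordinates of $t_k$. By (4.2), $(q-1)t_{k,1}\phi_k(x)$ is the length of

$$\{s>0:\ x_j\le s\,q^{k_j}z_j/z_1<qx_j\text{ for all }j\}.$$

For $x\in(0,\infty)^d$ these sets partition $[x_1,qx_1)$. Therefore $\sum_kt_{k,1}\phi_k(x)=x_1$. The same holds for the other coordinates, and summation gives $\sum_k\phi_k(x)=|x|$.

b) The function $x\mapsto\tau_{t_k}(q^{1_J}x)$ is a multiple of $\tau_{t_{k-1_J}}$. So $Tg$ is a finite linear combination of the $\tau_{t_l}$. Its coefficients are identified by $\nabla_{t_k}\tau_{t_l}=(q-1)\mathbb I\{k=l\}$.

c) By homogeneity, $f(q^{1_J}t_k)=|q^{1_J}t_k|\,g(k+1_J)$, and $1\le|q^{1_J}t_k|\le q$. □

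For an integer $m\ge1$ put

$$v=e_1-e_2-e_3,\qquad U=\{v,2v,\dots,mv\},\qquad F=\{k\in\Lambda:\operatorname{osc}(k)\le2m+2\}.$$

Call $g$ *admissible* if $\|g\|\le1$, $Dg=0$ on $U$, and $g(k)=0$ whenever $\operatorname{osc}(k)>2m+1$. The next lemma treats the equations $Dg=0$ as conservation of a flow along the path $U$. Each $g_a$ enters at one point $a$ and leaves thinly spread over many points.

**Lemma 4.2.** *There are a set $S\subset F$, nonzero integers $\sigma_a$ $(a\in S)$ with $\Sigma=\sum_a|\sigma_a|\ge2m$, and admissible functions $g_a$ $(a\in S)$ such that*

$$\sum_{k\in U}Dg(k)=\sum_{a\in S}\sigma_ag(a)\quad\text{for all }g,\tag{4.3}$$

*and, with $g_*=(\max_ag_a+\min_ag_a)/2$,*

$$\operatorname{sgn}(\sigma_a)\,g_a(a)\le-1+\frac1m,\qquad\|g_*-g_a\|\le\frac12+\frac1{2m}.\tag{4.4}$$

*Proof.* For $1\le i\le m$ let $N_i=\{iv+1_J:J\subset\{1,\dots,d\}\}\subset\Lambda$, and let $\sigma_{i,b}$ be the coefficient of $g(b)$ in $Dg(iv)$. The empty and the full set $J$ both give the point $iv$, whose coefficient is $0$ for odd $d$ and $-2$ for even $d$. All other sets give distinct points, with coefficients $\pm1$.

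Suppose that $iv+1_J=i'v+1_{J'}$ in $\Lambda$ with $i<i'$. Comparing oscillations gives $i'=i+1$, and then $1_J-1_{J'}=v$ in $\mathbb Z^d$. Hence $J=\{1\}\cup J_0$ and $J'=\{2,3\}\cup J_0$ for some $J_0\subset\{4,\dots,d\}$. So only consecutive sets $N_i$ meet. They share $2^{d-3}$ points $b$, and at these $\sigma_{i+1,b}=-\sigma_{i,b}=\pm1$.

Let $S_i$ consist of the points $b$ that lie only in $N_i$ and have $\sigma_b:=\sigma_{i,b}\ne0$, and let $S=\bigcup_iS_i$. The shared points cancel in the sum over $U$, which gives (4.3). Each $S_i$ contains $iv+e_2$ and $iv+e_3$, so $\Sigma\ge2m$. Note also that $|\sigma_b|\le\min(2,2^{d-3})$.

For $a\in S_l$ define

$$g_a(b)=\operatorname{sgn}(\sigma_b)\big(|\sigma_a|/\Sigma-\mathbb I\{b=a\}\big),\qquad b\in S.$$

With $\xi_i=\Sigma^{-1}\sum_{b\in S_1\cup\dots\cup S_i}|\sigma_b|\in[0,1]$ we have

$$s_i:=\sum_{b\in S_1\cup\dots\cup S_i}\sigma_bg_a(b)=|\sigma_a|\big(\xi_i-\mathbb I\{l\le i\}\big),\qquad s_0=s_m=0.$$

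Put $g_a(b)=-2^{3-d}\sigma_{i,b}s_i$ for $b\in N_i\cap N_{i+1}$, and $g_a=0$ at all remaining points. Then

$$Dg_a(iv)=(s_i-s_{i-1})-s_i+s_{i-1}=0.$$

For $b\in S$, all values $\operatorname{sgn}(\sigma_b)g_a(b)$ lie in $[-1,1/m]$. For $b\in N_i\cap N_{i+1}$, all values $-\sigma_{i,b}g_a(b)$ lie in $[\xi_i-1,\xi_i]$. This proves admissibility and (4.4). □

We now modify $A_0$ by clearing its spectral mass from a small ball and moving it to the lattice. Splitting $H$ into its boundary and interior parts, and substituting $b=w^{-1}/|w^{-1}|$ in the latter, gives

$$A_0=A^\partial+\int_{\Delta^\circ}\tau_b\,\nu_0(db).\tag{4.5}$$

Here $\nu_0$ is a finite measure, $A^\partial\in\mathscr K$, and $\nabla_xA^\partial=0$ by (4.2). Choose constants

$$0<r_0\le1,\qquad L\ge2^{d+3}(m+1)\,\#F,\qquad\kappa\ge\frac{5L/r_0+2^{d+3}m}{\min_jz_j},\qquad0<\varepsilon\le\frac1{4\kappa}.\tag{4.6}$$

Let $\nu$ be $\nu_0$ plus a point mass $L\varepsilon/r_0$ at $z$. Write $B_s$ and $\bar B_s$ for the open and closed $d_H$-balls of radius $s$ about $z$ in $\Delta^\circ$. Then

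$$r=\inf\{s>0:\ s\,\nu(\bar B_s)\ge L\varepsilon\}\in(0,r_0]\qquad\text{satisfies}\qquad r\nu(B_r)\le L\varepsilon\le r\nu(\bar B_r).\tag{4.7}$$

Hence there is a measure $\nu'$ of total mass $L\varepsilon/r$ with $\nu|_{B_r}\le\nu'\le\nu|_{\bar B_r}$.

From now on $\log q=r/(2m+2)$. Then $q-1\le1/m$, the points $t_k$ with $k\in F$ lie in $\bar B_r$, and $Tg_a$ and $Tg_*$ vanish on $\Delta\setminus B_r$. Put

$$G=A^\partial+\int\tau_b\,(\nu-\nu')(db)+\sum_{k\in F}\omega_k\tau_{t_k},\qquad\omega_k=\begin{cases}2^{d+1}\varepsilon,&k\in U,\\[2pt] \dfrac{L\varepsilon}{r\,\#(F\setminus U)},&k\in F\setminus U.\end{cases}$$

To restore the values at the vertices, define

$$\bar A=(1-2\kappa\varepsilon)G+\kappa\varepsilon Q+\sum_j\beta_jx_j,\qquad Q(x)=\frac1{d-1}\sum_j\Big(\sum_{i\ne j}x_i^2\Big)^{1/2},$$

with $\beta_j$ chosen so that $\bar A(e_j)=1$. The function $Q$ is a combination of logistic models, belongs to $\mathscr P_d$ and satisfies $\nabla_xQ=0$. It will be needed in Section 4.3.

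**Lemma 4.3.**

*a) We have $\bar A\in\mathscr P_d$, $\bar A-\kappa\varepsilon Q\in\mathscr K$ and $\|\bar A-A_0\|\le6\kappa\varepsilon$.*

*b) If $g$ is admissible, then $\bar A+\varepsilon Tg\in\mathscr P_d$.*

*c) Let $P\in\mathscr P_d$ and $g_P(k)=\{P(t_k)-\bar A(t_k)\}/\varepsilon$. If $|g_P|\le2$ on $F$, then $Dg_P\ge-2^{d+2}/m$ on $U$.*

*Proof.* a) Put $z_*=\min_jz_j$. For $b\in\bar B_r$, (4.1) gives $\|\tau_b-\tau_z\|\le2r/z_*$ and $\|\tau_b\|\le3/z_*$. The function $G$ arises from $A_0$ by adding the point mass at $z$, moving mass $L\varepsilon/r$ within $\bar B_r$, and adding the masses indexed by $U$. Therefore

$$\|G-A_0\|\le\big(L/r_0+4L+3m2^{d+1}\big)\varepsilon/z_*\le\kappa\varepsilon.$$

It follows that $\beta_j=\kappa\varepsilon-(1-2\kappa\varepsilon)(G(e_j)-1)\in[0,2\kappa\varepsilon]$, and all three claims follow.

b) The function $\bar A-\frac12\sum_k\omega_k\tau_{t_k}$ lies in $\mathscr K$. By Lemma 4.1, the coefficient of $\tau_{t_k}$ in $\varepsilon Tg$ vanishes for $k\notin F$ and is at least $\varepsilon\{Dg(k)/(q-1)-2^d\}$ for $k\in F$. For $k\in U$ this equals $-\omega_k/2$. For $k\in F\setminus U$ it is at least $-2^{d+1}\varepsilon/\log q$, which is at least $-\omega_k/2$ by (4.6). Thus $\bar A+\varepsilon Tg\in\mathscr K$, and this function equals $1$ at the vertices.

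c) For $k\in U$, the measure $\nu-\nu'$ is carried by points at $d_H$-distance at least $2\log q$ from $t_k$. Hence $\nabla_{t_k}\bar A=(1-2\kappa\varepsilon)\omega_k(q-1)$. Since $\nabla_{t_k}P\ge0$, Lemma 4.1c) yields $Dg_P(k)\ge-2^{d+2}(q-1)$. □

Set $A_a=\bar A+\varepsilon Tg_a\in\mathscr P_d$ and $\pi_a=|\sigma_a|/\Sigma$, so that $\sum_a\pi_a=1$. We claim that every $P\in\mathscr P_d$ satisfies

$$\sum_{a\in S}\pi_a\min\Big\{\max_{k\in F}|P(t_k)-A_a(t_k)|,\ 3\varepsilon\Big\}\ge\Big(1-\frac{2^{d+2}}m\Big)\varepsilon.\tag{4.8}$$

If $|g_P|>2$ somewhere on $F$, every minimum exceeds $\varepsilon$. Otherwise $|g_P-g_a|\le3$ on $F$. By (4.3), (4.4) and Lemma 4.3c), the left side of (4.8) divided by $\varepsilon$ is then at least

$$\sum_a\pi_a\operatorname{sgn}(\sigma_a)\{g_P(a)-g_a(a)\}\ge\frac1\Sigma\sum_{k\in U}Dg_P(k)+1-\frac1m\ge1-\frac{2^{d+1}+1}m.$$

This proves (4.8).

To finish the proof, take $z=(1/d,\dots,1/d)$, $r_0=1$, and the smallest $L$ and $\kappa$ allowed by (4.6). These depend only on $d$ and $m$. For $\rho\le1/(8\kappa)$ put

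$$\varepsilon=\frac{2\rho}{1+1/m},\qquad f=\Gamma(\bar A+\varepsilon Tg_*).$$

By (4.4) and Lemma 2.1, $\|f-A_a\|\le\rho$ for all $a$. Consequently $\|f-A_0\|\le(3+12\kappa)\rho$. If $m$ is large in terms of $d$ and $\eta$, (4.8) gives $\max_a\|P-A_a\|\ge(2-\eta)\rho$ for all $P\in\mathscr P_d$. Taking $P=R(f)$ in (2.1) shows that $\mu_d\ge2-\eta$. □

### 4.2. Proof of Theorem 2.4

Use the preceding construction with $m>2^{d+2}$. The set $S_1$ contains

$$a_1=v+e_1+e_2,\qquad a_2=v+e_1+e_3,\qquad a_3=v+e_2+e_3,$$

with coefficient $-1$, and $b_1=v+e_2$, $b_2=v+e_3$, with coefficient $+1$. Write $\mathbb I_a$ for the indicator of a lattice point and put $g=\mathbb I_{a_1}$. The four functions

$$g-\mathbb I_{a_2},\qquad g-\mathbb I_{a_3},\qquad g+\mathbb I_{b_1},\qquad g+\mathbb I_{b_2}$$

are admissible, so Lemma 4.3b) turns them into elements of $\mathscr P_d$. The first two of these lie below $f=\bar A+\varepsilon Tg$, and the last two lie above it.

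If $R$ preserves order, the same inequalities hold for $P=R(f)$. The maximum of the first two lattice functions and the minimum of the last two both equal $g$, so $g_P=g$. But $Dg(v)=-1$, contradicting Lemma 4.3c). □

### 4.3. Proof of Theorem 3.1

The main step is to find a single copula that lies almost midway between all the $C_{A_a}$. Put

$$A_C(s,t)=-s^{-1}\log C(e^{-st}),\qquad s>0,\ t\in\Delta,$$

and let $\|\cdot\|_V$ denote the supremum norm on $V\subset\Delta$.

**Proposition 4.4.** *Let $d\ge3$, $A_0\in\mathscr P_d$ and $\eta\in(0,1/3)$. There are $z\in\Delta^\circ$ and $K_0<\infty$ such that the following holds with $V=\bar B_{2\eta}$. For every sufficiently small $\varepsilon>0$ there exist a copula $C\ge\Pi$, finitely many $A_a\in\mathscr P_d$ with $\|A_a-A_0\|\le K_0\varepsilon$, and probabilities $\pi_a$ such that*

$$\sum_a\pi_a\min\{\|P-A_a\|_V,3\varepsilon\}\ge(1-\eta)\varepsilon\qquad\text{for all }P\in\mathscr P_d,\tag{4.9}$$

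*and, for all $a$,*

$$|A_C(s,t)-A_a(t)|\le\begin{cases}(\frac12+3\eta)\varepsilon,&t\in V,\ s\in[\eta,1/\eta],\\ 2\varepsilon,&t\in V,\ s\notin[\eta,1/\eta],\\ 0,&t\notin V.\end{cases}\tag{4.10}$$

*Proof.* We use Section 4.1 with a fixed $m\ge2^{d+2}/\eta$ and with $r_0\le\eta$. Then (4.9) follows from (4.8), and we may take $K_0=6\kappa+1$. We choose first $z$ and $r_0$, then $L$, then $\kappa$, and finally $\varepsilon$. The positive constants $c_0,\dots,c_3$ below do not depend on $L$, $\kappa$ or $\varepsilon$.

*Step 1: choice of $z$.* We arrange that

$$\nu_0(\bar B_s)\le Ms^{d-1}\qquad\text{for }0<s\le r_0.$$

If $\nu_0$ vanishes on a nonempty open subset of $\Delta^\circ$, take $z$ in that set, $r_0$ small and $M=0$. Otherwise $\nu_0$ has full support. In that case the differentiation theorem for finite measures and (4.1) provide a finite $M$ for Lebesgue-almost every $z$.

By (4.7), $L\varepsilon\le Mr^d+L\varepsilon r/r_0$. Distinguishing $r\ge r_0/2$ from $r<r_0/2$, we obtain

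$$\varepsilon r^{-d}\le(2/r_0)^d\varepsilon+2M/L.\tag{4.11}$$

*Step 2: definition of $C$.* Fix a Lipschitz function $\chi$ with $\mathbb I_{[\eta,1/\eta]}\le\chi\le\mathbb I_{[\eta/2,2/\eta]}$, and put

$$\Psi_0(x)=\chi(|x|)\,e^{-\bar A(x)}\,Tg_*(x).$$

This function is bounded by $2/\eta$ and vanishes unless $\eta/2\le|x|\le2/\eta$ and $d_H(x,z)\le r_0$. By (4.2) and $q-1\ge r/(2m+2)$, it is Lipschitz with constant $c_0/r$.

Convolve $\Psi_0$ with a smooth probability kernel whose bandwidth is a sufficiently small fixed multiple of $r$. The result $\Psi$ is smooth, is supported in the compact set

$$\mathscr X=\{x\in(0,\infty)^d:\ \eta/4\le|x|\le4/\eta,\ d_H(x,z)\le2r_0\},$$

and satisfies

$$|\Psi|\le2/\eta,\qquad|\Psi(x)-\Psi_0(x)|\le\eta|x|e^{-|x|},\qquad|\partial_1\cdots\partial_d\Psi|\le c_1r^{-d}.\tag{4.12}$$

Define $C(e^{-x})=e^{-\bar A(x)}-\varepsilon\Psi(x)$, with $C(u)=0$ if some $u_j=0$.

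*Step 3: $C$ is a copula.* Let the measure $\bar H$ represent $\bar A-\kappa\varepsilon Q\in\mathscr K$. For $p\ge2$ put

$$\ell_p(x)=\int\Big(\sum_j(w_jx_j)^p\Big)^{1/p}\bar H(dw)+\kappa\varepsilon Q(x).$$

These functions are convex, homogeneous and smooth on $(0,\infty)^d$. They satisfy $\ell_p(e_j)=1$ and $\ell_p\ge\bar A$, and they converge to $\bar A$ uniformly on $\Delta$. Direct differentiation shows that $(-1)^{\#J+1}\partial_J\ell_p\ge0$ for nonempty $J$, where $\partial_J=\prod_{j\in J}\partial_j$. By Faà di Bruno's formula,

$$(-1)^d\partial_1\cdots\partial_d\,e^{-\ell_p}=e^{-\ell_p}\sum_{\mathscr B}\prod_{J\in\mathscr B}(-1)^{\#J+1}\partial_J\ell_p,\tag{4.13}$$

where $\mathscr B$ runs through the partitions of $\{1,\dots,d\}$. All terms are nonnegative.

Consider the $d$ partitions into a singleton $\{j\}$ and its complement $J$. Because of the term $\kappa\varepsilon Q$, the factor belonging to $J$ is at least a constant times $\kappa\varepsilon$ on $\mathscr X$. Also $\sum_j\partial_j\ell_p\ge1$, since $\sum_jx_j\partial_j\ell_p=\ell_p\ge\max_jx_j$. Together these partitions contribute at least a constant times $\kappa\varepsilon$.

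If $\nu_0$ has full support, we also use the partition into singletons. In that case (4.5) gives $A_0(x)>A_0(x-x_je_j)$ for $x\in\mathscr X$ and all $j$. By convexity,

$$\partial_j\ell_p(x)\ge\frac{\ell_p(x)-\ell_p(x-x_je_j)}{x_j}.$$

For small $\varepsilon$ and large $p$, the right side is bounded below on $\mathscr X$ by a positive constant depending only on $A_0$ and $\mathscr X$.

In both cases, (4.13) is at least $c_2(\kappa\varepsilon+M)$ on $\mathscr X$. In addition to (4.6), require $L\ge2c_1/c_2$ and $\kappa\ge(2/r_0)^dc_1/c_2$. Then (4.11) and (4.12) give

$$(-1)^d\partial_1\cdots\partial_d\big(e^{-\ell_p}-\varepsilon\Psi\big)\ge0\qquad\text{on }(0,\infty)^d.$$

As a function of $u=e^{-x}$, the expression $e^{-\ell_p}-\varepsilon\Psi$ is continuous on $[0,1]^d$, has the boundary values of a copula, and has a nonnegative density in the open cube. It is therefore a copula, and so is its limit $C$ as $p\to\infty$.

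*Step 4: the remaining properties.* Lemma 4.3a) implies $\bar A(x)\le|x|-\kappa\varepsilon\{|x|-Q(x)\}$. Since $d\ge3$, we have $Q(x)<|x|$ on $\mathscr X$. Hence $e^{-\bar A(x)}-e^{-|x|}\ge c_3\kappa\varepsilon$ there, and $C\ge\Pi$ once $\kappa\ge2/(c_3\eta)$.

Finally, $-\log C(e^{-x})$ equals $\bar A(x)$ outside $\mathscr X$, and equals $\bar A(x)+\varepsilon\Psi(x)e^{\bar A(x)}+O(\varepsilon^2)$ uniformly on $\mathscr X$. For small $\varepsilon$, (4.12) therefore yields

$$|A_C(s,t)-\bar A(t)-\varepsilon\chi(s)Tg_*(t)|\le2\eta\varepsilon\,\mathbb I\{t\in V\}.$$

Since $\chi g_*-g_a=\chi(g_*-g_a)-(1-\chi)g_a$, the bounds (4.4) and $\|g_a\|\le1$ give (4.10). □

*Lower bounds in Theorem 3.1.* Let $d\ge2$. One of the functions $1$ and $\max_jt_j$ is at distance at least $1/4$ from $A_0$. For large $n$, the segment from $A_0$ to that function contains some $A'$ with $\|A'-A_0\|=2\rho_n$. The copula $C=C_{(A_0+A')/2}$ satisfies $\delta_h(C,A_0)=\delta_h(C,A')=\rho_n$. By the triangle inequality, $\mathscr R_n(A_0,K)\ge\rho_n$ for $K\ge2$.

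Now let $d\ge3$ and use Proposition 4.4. By (4.10) and Minkowski's inequality, $\delta_h(C,A_a)\le(\frac12+\eta')\varepsilon$, where

$$\eta'=3\eta+2\Big(B_h^{-1}\int_0^1\mathbb I\{-\log y\notin[\eta,1/\eta]\}\,h^*(y)\,dy\Big)^{1/2}\longrightarrow0\qquad(\eta\to0).$$

Take $\varepsilon=\rho_n/(\frac12+\eta')$. For large $n$, every pair $(A_a,C)$ then occurs in the supremum defining $\mathscr R_n^{\rm val}(A_0,2K_0)$. Apply (4.9) to a valid estimator $P=\hat A$ and take expectations under $C$. This gives

$$\max_a\mathbb E_C\|\hat A-A_a\|\ge\frac{1-\eta}{\frac12+\eta'}\,\rho_n.$$

The risk is nondecreasing in $K$, so letting $\eta\to0$ proves the lower bound in (3.5).

*Upper bounds in Theorem 3.1.* Let $G_n$ be the empirical distribution function of the sample transformed to uniform margins. Each normalized rank is within $\|G_n-C\|+1/n$ of the corresponding uniform variable. Since copulas are Lipschitz,

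$$\|C_n-C\|\le(d+1)\|G_n-C\|+d/n.$$

By [Kiefer, 1961], $\mathbb P(\sqrt n\|G_n-C\|>x)\le c_de^{-x^2}$, with $c_d$ depending only on $d$. Hence

$$\sup_C\mathbb E_C\|C_n-C\|^2=O(1/n),\tag{4.14}$$

and the same bound holds for $\zeta=\|\tilde C_n-C\|$.

Let $C\ge\Pi$, so that $C(y^t)\ge y$. The difference $|\log\tilde C_n(y^t)-\log C(y^t)|$ is at most $2\zeta/y$ if $y\ge2\zeta$, and it is always at most $\gamma\log n+|\log y|$. For $1<\lambda'<\min(\lambda,2)$ it is therefore bounded by

$$2\zeta/y+(2\zeta/y)^{\lambda'}(\gamma\log n+|\log y|).$$

Let $A^*$ be given by (3.2) with $C$ in place of $\tilde C_n$. By (3.1) and (4.14),

$$\sup_{C\ge\Pi}\mathbb E_C\|\hat A_{n,h}-A^*\|=O\big(n^{-1/2}+n^{-\lambda'/2}\log n\big)=O(n^{-1/2}).$$

The Cauchy–Schwarz inequality gives $\|A^*-A\|\le\delta_h(C,A)$. So the global risk of $\hat A_{n,h}$ is at most $\rho_n+O(n^{-1/2})$. Lemma 2.1 now gives the bounds for $\Gamma\hat A_{n,h}$ and $R_0(\hat A_{n,h})$, which are measurable because they depend only on the ranks. □

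### 4.4. Proof of Theorem 3.2

The function $\psi(x)=\sup_{s>0}\{e^{-s}-e^{-se^x}\}$ is continuous and increasing on $[0,\infty)$. It satisfies $e^{-1}-e^{-e^x}\le\psi(x)\le x/e$, so $\psi(x)\sim x/e$ as $x\to0$. By (1.1),

$$\|C_P-C_A\|=\psi\big(\|\log(P/A)\|\big),\qquad P,A\in\mathscr P_d.\tag{4.15}$$

*Upper bounds.* Put $Z=\|C_n-C_A\|$. By (3.3) and (4.14), $\mathbb E_CZ\le\rho_n\{1+o(1)\}$ and $\mathbb E_CZ^2=O(\rho_n^2)$, uniformly over $\|C-C_A\|\le\rho_n$. The loss of $C_n$ is $Z$, and the loss of an extreme-value copula nearest to $C_n$ is at most $2Z$.

For $d=2$ we use a quantile estimator, in the spirit of the minimax bias property of the median [Huber, 1964]. Put

$$1/\tilde A(t)=\inf\{s>0:\ C_n(e^{-st})\le1/e\}.$$

If $Z\le1/4$, then

$$1-\log(1+eZ)\le A(t)/\tilde A(t)\le1-\log(1-eZ),$$

so $\|\log(\tilde A/A)\|\le eZ+O(Z^2)$. By Lemma 2.1 and (4.15), the valid estimator $C_{\Gamma\tilde A}$ has loss at most $Z+cZ^2$ for an absolute constant $c$. Enlarging $c$ makes this true for $Z>1/4$ as well. Its risk is therefore at most $\rho_n\{1+o(1)\}$.

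*Lower bounds.* On the segment used in Section 4.3, choose $A'$ with $\|C_{A'}-C_{A_0}\|=2\rho_n$. By (4.15), $\|A'-A_0\|\le\|\log(A'/A_0)\|\le6\rho_n$ for large $n$. The copula $C=(C_{A'}+C_{A_0})/2$ shows that $\mathscr R_n(A_0,K)\ge\rho_n$ for $K\ge6$.

Let $d\ge3$, apply Proposition 4.4, and put $\alpha=A_0(z)\in[1/d,1]$. Since $A_0$ is homogeneous and nondecreasing, (4.1) gives $e^{-2\eta}\alpha\le A_0\le e^{2\eta}\alpha$ on $V$. For small $\varepsilon$ and $t\in V$, both $A_a(t)$ and $A_C(s,t)$ thus lie between $e^{-3\eta}\alpha$ and $e^{3\eta}\alpha$. By the mean value theorem,

$$|C(e^{-st})-C_{A_a}(e^{-st})|\le s\exp(-se^{-3\eta}\alpha)\,|A_C(s,t)-A_a(t)|.$$

The first factor on the right is at most $e^{3\eta}/(e\alpha)$. If $\eta$ is small in terms of $d$, it is at most $1/(4e\alpha)$ for $s\notin[\eta,1/\eta]$. Hence (4.10) gives

$$\|C-C_{A_a}\|\le\frac{e^{3\eta}}{e\alpha}\Big(\frac12+3\eta\Big)\varepsilon.\tag{4.16}$$

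On $V$ we have $|\log(P/A_a)|\ge\log(1+e^{-3\eta}|P-A_a|/\alpha)$. For small $\varepsilon$ and every $P\in\mathscr P_d$, (4.15) therefore implies

$$\|C_P-C_{A_a}\|\ge\frac{e^{-4\eta}}{e\alpha}\min\{\|P-A_a\|_V,3\varepsilon\}.$$

Choose $\varepsilon$ so that the right side of (4.16) equals $\rho_n$. Then $\|A_a-A_0\|\le2eK_0\rho_n$, and by (4.9) every valid estimator satisfies

$$\max_a\mathbb E_C\|\hat C-C_{A_a}\|\ge\frac{e^{-7\eta}(1-\eta)}{\frac12+3\eta}\,\rho_n$$

for large $n$. Letting $\eta\to0$ completes the proof. □
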